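# Instance-Optimal Conformal Classification under Covariate Shift with Posterior Drift

Claude

*Autonomous unpublished manuscript*

**Abstract.** When labeled target data are scarce, a set-valued classifier can be calibrated on source and target data together. Wang and Qiao (2025) proposed such a classifier under covariate shift with posterior drift. They bounded its calibration error by $O(\sqrt{\log n_j/n_j})$ for $n_j$ calibration points, assuming bounded weights. We determine the order of this error with no assumption on the likelihood ratio, not even absolute continuity. A trimmed version of their classifier has finite-sample coverage and attains an explicit rate at every sample size and confidence level. A matching lower bound holds locally at every source–target pair with a continuous score. The untrimmed classifier attains the optimal rate in expectation and, under a Lindeberg condition, the optimal constant. Pooling can be polynomially faster than using either sample alone.

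## 1 INTRODUCTION

Labels are often expensive in the population of interest and plentiful in a related one. Transfer learning uses the second population, the source, to predict in the first, the target. Covariate shift with posterior drift (**CSPD**; Scott, 2019) is a flexible model of this situation. The covariate distribution may change freely, while each posterior class probability changes through an increasing function.

Conformal prediction (Vovk et al., 2005) returns a set of labels with a guaranteed coverage probability. Tibshirani et al. (2019) extended it to weighted exchangeable data. Wang and Qiao (2025) used this extension to calibrate on source and target points together. Following Lei (2014), their Theorem 2 bounds the distance from the oracle set by
$$c\left\{\delta_m^\lambda+\sqrt{\log n_j/n_j}\right\}. \tag{1}$$
Here $\delta_m$ is the uniform error of the fitted score and $\lambda$ is a margin exponent. The proof needs a two-sided margin condition and a bounded ratio between the largest and smallest weights. It therefore excludes the case where target labels are most useful, in which the source covers part of the target poorly.

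Sharper results are now known for calibration on source data alone. Pournaderi and Xiang (2024) and Pournaderi (2026a) give training-conditional coverage bounds. Isaev et al. (2026) obtain a rate governed by the $\chi^2$ divergence for bounded ratios, with lower bounds on constructed examples. Pournaderi (2026b) derives Gaussian limits, stable limits and efficiency bounds. Wang and Goel (2026) handle unbounded ratios by clipping. Outside conformal prediction, Block and Shetty (2026) characterize the sample complexity of estimating a normalizing constant from one proposal sample. These results do not cover the pooled classifier, whose weights are ratios of symmetric polynomials in all the observations.

**Contributions.** We replace the second term of (1) by an explicit quantity $\rho_L$ that applies to every source–target pair (Theorem 2), while keeping finite-sample coverage (Theorem 1). We prove a matching local lower bound (Theorem 3) and identify the optimal asymptotic constant (Theorem 4). We also remove the lower margin condition and bound the effect of estimated weights. The main tool is a deterministic linearization of the pooled weights (Lemma 1).

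## 2 BACKGROUND

### 2.1 Notations and Settings

Let $P$ and $Q$ be the source and target laws of $(X,Y)$, with $Y\in\{1,\dots,K\}$. We write $P_j,Q_j$ for the laws of $X$ given $Y=j$, and $\eta_{P,j},\eta_{Q,j}$ for the posterior probabilities. For a measure $R$, put $Rf=\int f\,dR$ and $R[f;A]=R(f1_A)$.

The $m$ source points are split into halves $\mathcal S_1$ and $\mathcal S_2$. A score $\hat\eta_{P,j}$ is fitted on $\mathcal S_1$, and $\mathcal S_2$ is pooled with the target sample for calibration. Unless stated otherwise, we condition on $\mathcal S_1$ and on the calibration labels.

Fix a class $j$. Its calibration set consists of $s$ points from $P_j$ and $k-1$ points from $Q_j$, all independent, so $n_j=s+k-1$. A test point $X_T$ of class $j$ is the $k$th point from $Q_j$. Let $p,q$ be the densities of $P_j,Q_j$ with respect to $P_j+Q_j$, and let $w=q/p\in[0,\infty]$. The method needs $w$ only up to a constant factor.

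To break ties in $\hat\eta_{P,j}$ and in $w$, we append an independent uniform coordinate to every $x$. Let $\preceq$ be the resulting order by score. Then $U(x)=Q_j\{x':x'\preceq x\}$ is uniform on $[0,1]$ under $Q_j$.

### 2.2 Weighted Conformal Prediction with Two Samples

Given $w_1,\dots,w_N$ and $1\le k\le N$, draw a $k$-element subset $S$ of $[N]=\{1,\dots,N\}$ and define weights by
$$\Pr(S)\propto\prod_{i\in S}w_i,\qquad \tilde w_i=\frac{\Pr(i\in S)}{k}. \tag{2}$$
With $w_i=w(x_i)$, these are the permutation weights of Wang and Qiao (2025). They sum to one and are unchanged when $w$ is rescaled. If some $w_i$ equal $0$ or $\infty$, we replace them by $\epsilon$ or $1/\epsilon$ and let $\epsilon\downarrow0$. In the limit, infinite weights are selected first and zero weights last.

### 2.3 Covariate Shift with Posterior Drift

The oracle set for class $j$ is
$$C=\{x:\eta_{P,j}(x)\ge t_{j,\alpha}\},\qquad Q_j(C)=1-\alpha,$$
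where we assume that such a threshold exists. **CSPD** means that $\eta_{P,j}=\phi_j(\eta_{Q,j})$ with $\phi_j$ strictly increasing. Then $C$ is an upper level set of $\eta_{Q,j}$, so it has the smallest target probability among sets with this coverage (Sadinle et al., 2019). The generalized condition **g-CSPD** of Wang and Qiao asks for monotonicity only across the threshold. In our upper bounds, these conditions serve only to give $C$ this interpretation.

Let $C^\circ=\{U>\alpha\}$ be the perfectly calibrated set of the fitted score, and let $\mathcal E=Q_j(C^\circ\triangle C)$. For any set $\hat C$,
$$\left|Q_j(\hat C\triangle C)-\mathcal E\right|\le Q_j(\hat C\triangle C^\circ). \tag{3}$$
We call $\mathcal E$ the *score error* and the right side the *calibration error*. The calibration error also bounds $|Q_j(\hat C)-(1-\alpha)|$.

## 3 METHODOLOGY

### 3.1 Trimmed Weighted Conformal Classification

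One point with a very large ratio can move a weighted quantile far. We remove a few such points, as in the trimmed mean of Lugosi and Mendelson (2021). To preserve coverage, we always include the label in the region from which points were removed.

**Algorithm 1** (for class $j$). *Input:* the score, the ratio $w$, a level $\alpha\in(0,1)$ and an integer $\ell\ge0$.

1. If $\ell>n_j$, return the whole space. Otherwise delete the $\ell$ calibration points with the largest $w$.
2. Let $D$ be the set of $x$ ranked, by $w$, at or above the lowest deleted point. Put $D=\emptyset$ if $\ell=0$. Let $k'-1$ be the number of remaining target points.
3. For $x\notin D$, let $x_1,\dots,x_N$ be the remaining points together with $x$. Compute (2) with $k'$ in place of $k$, and set $\hat p(x)=\sum_i\tilde w_i1\{x_i\preceq x\}$.
4. Return $\hat C_\ell=D\cup\{x\notin D:\hat p(x)>\alpha\}$.

The prediction set at $x$ contains label $j$ when $x\in\hat C_\ell$.

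**Theorem 1.** For all $P,Q$, all sample sizes and all $\ell\ge0$,
$$\mathbb P(X_T\in\hat C_\ell\mid Y_T=j)\ge1-\alpha.$$
For $\ell=0$, this probability is also at most $1-\alpha+1/k$.

Proofs are in Appendix A. For $\ell=0$, the lower bound is the guarantee of Tibshirani et al. (2019).

**Remark.** The set $\hat C_0$ is the classifier of Wang and Qiao with one correction. Their displayed threshold places the test weight at $+\infty$, although large scores conform. It thus accepts $x$ when $\sum_i\tilde w_i1\{x_i\prec x\}\ge\alpha$. For $P=Q$ this gives coverage $1-\lceil\alpha(n_j+1)\rceil/(n_j+1)$, which can be below $1-\alpha$. Our error bounds and limit theorem for $\hat C_0$ hold for both versions.

### 3.2 Linearization of the Weights

For a vector $u$ and $B\subset[N]$, write $u(B)=\sum_{i\in B}u_i$.

**Lemma 1.** Let $w_1,\dots,w_N\in[0,\infty]$, $1\le k\le N$ and $s>0$ be arbitrary. Put $g_i=w_i/(s+kw_i)$, read as $1/k$ if $w_i=\infty$. There is a probability vector $\mu$ such that, for every $B\subset[N]$,
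$$\left|\tilde w(B)-g(B)-\mu(B)\{1-g([N])\}\right|\le\max_i g_i. \tag{4}$$
In particular, for every $t$,
$$|\tilde w(B)-t|\le\max\{|g(B)-t|,\ |g(B^c)-(1-t)|\}+\max_i g_i. \tag{5}$$

The law (2) is known as rejective sampling. Hájek (1964) approximated its inclusion probabilities asymptotically, and Ruetz and Schnass (2022) give other nonasymptotic bounds. Lemma 1 places no condition on the weights and allows any $s$. Taking $s$ deterministic reduces the analysis to sums of independent variables.

## 4 FINITE-SAMPLE AND ASYMPTOTIC PROPERTIES

### 4.1 Upper Bounds

From now on $s\ge1$. Define
$$\nu=sP_j+kQ_j,\qquad g=\frac{dQ_j}{d\nu}=\frac{w}{s+kw},\qquad \tau=Q_jg.$$
The function $g$ is the balance-heuristic weight of Veach and Guibas (1995). For $L\ge1$, let $\rho_L$ be the positive solution of
$$\rho^2=Q_j\min\{Lg,\rho\}. \tag{6}$$
It exists uniquely and lies in $(0,1]$. Indeed, $Q_j\min\{Lg,\rho\}/\rho^2$ is continuous, decreases strictly from $\infty$, and is at most $1$ at $\rho=1$. For $k=1$, equation (6) is essentially the integrated coverage condition of Block and Shetty (2026).

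We have
$$k+\frac{s}{Q_jw}\le\frac1\tau\le s+k,\qquad \rho_L\le\sqrt{L\tau}. \tag{7}$$
The first inequality is Jensen's. The second follows from $1=(\nu g)^2\le(s+k)\,\nu g^2$. The last follows from (6), and it is an equality when $L\|g\|_\infty^2\le\tau$. In particular, $\rho_L$ never exceeds the target-only rate $\sqrt{L/k}$.

**Theorem 2.** Let $P$, $Q$, the score, $s$, $k$ and $\alpha$ be arbitrary. Let $\gamma\in(0,1)$ and $L=\log(10/\gamma)$.

**(a)** If $\ell=\lceil3L\rceil$, then with probability at least $1-\gamma$,
$$Q_j(\hat C_\ell\triangle C^\circ)\le40\rho_L.$$

**(b)** With probability at least $1-\gamma$,
$$Q_j(\hat C_0\triangle C^\circ)\le40\max\{\sqrt{L\tau},\ L\|g\|_\infty\}.$$

**(c)** Suppose $\hat C_0$ is computed with a fixed function $\hat w$ in place of $w$. For any $c>0$, put $\hat g=c\hat w/(s+kc\hat w)$ and $\varepsilon=\nu|\hat g-g|$. Then
$$\mathbb E\,Q_j(\hat C_0\triangle C^\circ)\le40\rho_1+5\varepsilon.$$
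In particular, the bound is $40\rho_1$ when $\hat w\propto w$.

In (c), $\hat w$ may be fitted on independent data. When $w$ and $\hat w$ are finite,
$$\varepsilon=P_j\left[\frac{s\,|c\hat w-w|}{s+kc\hat w}\right]\le P_j|c\hat w-w|.$$
So the cost of a wrong ratio does not grow with the number of target points to which it is applied.

For the score error, consider the following assumptions.

**(A)** With probability at least $1-\theta_m$ over $\mathcal S_1$, $\|\hat\eta_{P,j}-\eta_{P,j}\|_\infty<\delta_m$.

**(B′)** The function $G_j(t)=Q_j(\eta_{P,j}\le t)$ satisfies $|G_j(t_{j,\alpha}+d)-G_j(t_{j,\alpha})|\le b_2|d|^\lambda$ for $|d|\le d_0$, with $\lambda>0$.

Assumption (A) is that of Wang and Qiao, and (B′) is the upper half of their (B).

**Proposition 1.** Under (B′), for $0<d\le d_0$,
$$\mathcal E\le2b_2d^\lambda+2Q_j(|\hat\eta_{P,j}-\eta_{P,j}|\ge d).$$

Suppose (A) and (B′) hold and $\delta_m\le d_0$. By (3) and Theorem 2(a), with probability at least $1-\theta_m-\gamma$ over $\mathcal S_1$ and the calibration points,
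$$Q_j(\hat C_\ell\triangle C)\le2b_2\delta_m^\lambda+40\rho_L. \tag{8}$$
This is our replacement for (1).

If $w\le M$, then $\tau\le\|g\|_\infty\le M/n_j$. Part (b) then bounds the calibration error of $\hat C_0$ by $40\sqrt{ML/n_j}$, since that error is at most one. Taking $\gamma=n_j^{-r}$ recovers (1), with no lower bound on the weights or on the margin. The logarithm disappears at fixed confidence and in expectation.

### 4.2 A Lower Bound at Every Instance

For a function $v(x)$ with values in $[1,2]$, define the tilted pair by $dP^v\propto v\,dP$ and $dQ^v\propto v\,dQ$. Tilting leaves all posteriors unchanged, so it preserves **CSPD** and the functions $\phi_j$. It changes each likelihood ratio only by a constant factor. Moreover $Q_j^v\le2Q_j$ and $g^v\le2g$, so (6) gives $\rho_L^v\le2\rho_L$. Let $C^v$ be the oracle set of the tilted pair.

In this subsection we condition only on the labels. A *rule* observes independent points, each drawn from a class-conditional source or target law, and returns a set $\tilde C$. Assume that under $(P,Q)$ these laws sum to at most $\Gamma\nu$, where $\Gamma\ge1$.

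For the class-$j$ calibration set, $\Gamma=1$. For the entire data set, one may take $\Gamma=8/\eta_0$ if $\eta_{P,j},\eta_{Q,j}\ge\eta_0$ and all class counts in each split are within a factor two of their means. This follows from $P_X\le P(Y=j)P_j/\eta_0$ and its target analogue.

**Theorem 3.** Let $(P,Q)$ be any pair for which $\eta_{P,j}(X)$ has no atoms under $Q_j$, and let $L\ge1$.

**(a)** Put $\beta=\min(\alpha,1-\alpha)$. There is a tilt $v$ such that every rule satisfies
$$\max_{v'\in\{1,v\}}\mathbb P_{v'}\left\{Q_j^{v'}(\tilde C\triangle C^{v'})\ge\frac{\beta\rho_L}{24\sqrt\Gamma}\right\}\ge\frac14e^{-L/8}. \tag{9}$$

**(b)** Suppose instead that $\beta>0$ satisfies $\operatorname{Var}_{Q_j}(1_C\mid w)\ge\beta$ almost surely. Then (9) holds for a tilt that leaves $w$ exactly unchanged.

For $L=\log(10/\gamma)$ and $\gamma\le1/10$, the right side of (9) exceeds $\gamma$. For $L=1$ it exceeds $1/5$. Thus Theorem 2(a), and Theorem 2(c) with $\hat w\propto w$, are optimal up to a factor depending only on $\alpha$ and $\Gamma$. No rule improves on them by more at both $(P,Q)$ and its neighbor, even if it knows the posteriors exactly and the ratios up to constants. This notion of instance optimality follows Dang et al. (2023).

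Part (b) covers rules that also know the normalization of $w$. Some condition is needed there. If $w$ takes one finite positive value on $C$ and another on $C^c$, then the identity $Q_j(1/w)=1$ determines $Q_j(C)$.

### 4.3 The Optimal Constant

Put $A=\{U\le\alpha\}$, $h=kg$ and $\omega=Q_j(1-h)=1-k\tau$. Let $c=Q_j[1-h;A]/\omega$, with $c=\alpha$ if $\omega=0$. Define
$$\sigma^2=Q_j[g(1_A-\alpha)^2]+\omega(c-\alpha)^2/k.$$

**Theorem 4.** Fix $\alpha$. Consider any sequence of problems in which $P$, $Q$, the score, $s$ and $k$ may all vary. Suppose the score has no atoms under $Q_j$, and
$$Q_j[g;\,g>\epsilon\sqrt\tau]=o(\tau)\quad\text{for every }\epsilon>0. \tag{10}$$
There are tilts indexed by $\theta\in\mathbb R$, each defined far enough along the sequence, for which the following holds. The value $\theta=0$ gives $(P,Q)$, and $C^\circ_\theta$ denotes the perfectly calibrated set under tilt $\theta$.

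**(a)** Under every $\theta$, $\ Q_j^\theta(\hat C_0\triangle C_\theta^\circ)/\sigma\Rightarrow|\mathcal N(0,1)|$.

**(b)** For every sequence of rules based on the class-$j$ calibration set, and every $z>0$,
$$\sup_\theta\limsup\ \mathbb P_\theta\{Q_j^\theta(\tilde C\triangle C_\theta^\circ)>z\sigma\}\ge\mathbb P\{|\mathcal N(0,1)|>z\}.$$

Since $g\le1/k$ and $\tau\ge1/(s+k)$, condition (10) holds for arbitrary distributions whenever $s=o(k^2)$. It also holds when $w$ is uniformly bounded and $n_j\to\infty$.

For fixed distributions and proportional sample sizes, $\sigma^2$ corresponds to the classical variance for biased sampling (Vardi, 1985; Gill et al., 1988). For fixed distributions with $Q_jw<\infty$ and $k=1$, it is asymptotic to the variance in Pournaderi (2026b).

## 5 AN EXAMPLE

Let $Q_X$ be uniform on $(0,1)$ and let $P_X$ have density $3x^2$. Take fixed posteriors for class $j$ that satisfy **CSPD**, increase strictly in $x$, and are bounded away from zero. Then $w\asymp x^{-2}$, so $w$ is unbounded and $Q_jw=\infty$.

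Let $k\le s$. We have $g\asymp\min\{1/k,1/(sx^2)\}$, and
$$\int_0^1\min\{b,1/(sx^2)\}\,dx\asymp\sqrt{b/s}\qquad\text{for } b\ge1/s.$$
Equation (6) becomes $\rho_1^2\asymp\sqrt{\min(1/k,\rho_1)/s}$, which gives
$$\rho_1\asymp\min\{s^{-1/3},(sk)^{-1/4}\}.$$

Now take $k\asymp s^{2/3}$. Source-only calibration has rate $s^{-1/3}$, and target-only calibration has rate $k^{-1/2}\asymp s^{-1/3}$. The pooled classifier has rate $s^{-5/12}$. By Theorem 3 this cannot be improved locally, so the rate (1) does not extend to unbounded ratios. Schmidt-Hieber and Zamolodtchikov (2024) found a similar gain from pooling in nonparametric regression.

## 6 CONCLUSION

The local minimax error of calibrating on source and target data together has order $\rho_L$, for any likelihood ratio known up to a constant. Trimmed weighted conformal classification attains this order with finite-sample coverage.

Our lower bounds concern calibration only, and we make no optimality claim for estimation of the score. Exact coverage still requires the correct ratio. With an estimated ratio, Theorem 2(c) bounds the loss of coverage.

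## A PROOFS

### A.1 Proof of Theorem 1

The case $\ell>n_j$ is trivial. Otherwise, condition on the indices and values of the deleted points, which fixes $D$. A test point in $D$ is covered, so condition also on $X_T\notin D$. The remaining points and $X_T$ are then independent. Of these, $k'$ have law $Q_j(\cdot\mid D^c)$ and the others have law $P_j(\cdot\mid D^c)$.

We now use the argument of Tibshirani et al. (2019). Given the unordered values $x_1,\dots,x_N$, the set $S$ occupied by target points has probability proportional to $\prod_{i\in S}q(x_i)\prod_{i\notin S}p(x_i)$. This is the law (2) with size $k'$. The identification includes our limit convention, because $q=w/(1+w)$ and $p=1/(1+w)$ are continuous in $w\in[0,\infty]$ and the normalizer is almost surely positive.

The test point is uniform within $S$, so it equals $x_i$ with probability $\tilde w_i$. Hence the conditional probability of $\hat p(X_T)\le\alpha$ is the largest partial sum of the weights, taken in score order, that does not exceed $\alpha$. Since $\tilde w_i\le1/k'$, it lies in $[\alpha-1/k',\alpha]$. ∎

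### A.2 Proof of Lemma 1

First let all $w_i\in(0,\infty)$. Put $I_i=1\{i\in S\}$, $\pi_i=\mathbb EI_i$ and $h_i=kg_i\in(0,1)$. For $i\ne l$, put $c_{il}=-\operatorname{Cov}(I_i,I_l)$.

Let $e_r$ be the elementary symmetric polynomials of the weights other than $w_i,w_l$, set to zero outside $0\le r\le N-2$. Then $c_{il}$ is a positive multiple of $e_{k-1}^2-e_{k-2}e_k$, which is nonnegative by Newton's inequalities. Since $\sum_lI_l=k$ is constant, we also have $\sum_{l\ne i}c_{il}=\pi_i(1-\pi_i)$.

Exchanging $i$ and $l$ in $S$ gives
$$w_l\Pr(I_i=1,I_l=0)=w_i\Pr(I_i=0,I_l=1).$$
As $w_i\propto h_i/(1-h_i)$, this reads
$$h_l(1-h_i)\{\pi_i(1-\pi_l)+c_{il}\}=h_i(1-h_l)\{\pi_l(1-\pi_i)+c_{il}\}.$$
With $a_i=h_i(1-\pi_i)$ and $b_i=\pi_i(1-h_i)$, it becomes $a_lb_i-a_ib_l=(h_i-h_l)c_{il}$.

Put $\kappa_i=a_i+b_i>0$ and $d_i=b_i-a_i=\pi_i-h_i$. Then
$$\kappa_ld_i-\kappa_id_l=2(h_i-h_l)c_{il}.$$
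Summing over $i\in B$ and $l\notin B$ gives
$$\left|\kappa([N])d(B)-\kappa(B)d([N])\right|\le2\max_ih_i\sum_{i\in B,\,l\notin B}c_{il}\le\max_ih_i\sum_i\pi_i(1-\pi_i).$$
Each $\kappa_i$ is a convex combination of $\pi_i$ and $1-\pi_i$, so $\kappa_i\ge\pi_i(1-\pi_i)$. Dividing by $k\,\kappa([N])$ proves (4) with $\mu=\kappa/\kappa([N])$. For later use, we record
$$\mu(B)\,\kappa([N])=\kappa(B),\qquad \kappa_i/k=2g_i(1-h_i)+(\tilde w_i-g_i)(1-2h_i). \tag{11}$$

For weights equal to $0$ or $\infty$, let $\epsilon\downarrow0$ along a subsequence on which $\mu$ converges. Both (4) and (11) pass to the limit. Finally, $g(B)+\mu(B)\{1-g([N])\}$ is a convex combination of $g(B)$ and $1-g(B^c)$, which gives (5). ∎

### A.3 Proof of Theorem 2

Write $\sum f(X_i)$ for a sum over all class-$j$ calibration points. Its mean is $\nu f-Q_jf$.

For the $N$ points in step 3 of the algorithm, let $B_t=\{i:U(x_i)\le t\}$. Since $U$ is monotone in the score order,
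$$U(x)>t\ \Rightarrow\ \hat p(x)\ge\tilde w(B_t),\qquad U(x)\le t\ \Rightarrow\ \hat p(x)\le\tilde w(B_t). \tag{12}$$
This also holds with $\prec$ in the definition of $\hat p$, which justifies the Remark.

**Part (a).** Put $\rho=\rho_L$, $a=\rho/L$ and $\bar g=\min(g,a)$. We may assume $\rho\le1/40$. By (6) and Markov's inequality,
$$Q_j\bar g\le\rho^2/L,\qquad Q_j(g>a)\le\rho,\qquad \nu(g>a)\le Q_j(g>a)/a\le L. \tag{13}$$

*Step 1: the deleted region.* Let $N_1$ count the calibration points with $g>a$. Then $\mathbb Ee^{N_1}\le e^{(e-1)L}$, so $\mathbb P(N_1\ge\ell)\le e^{-L}$.

Let $D_0$ be an upper set in the order by $w$ with $Q_j(D_0)=9\rho$. We have
$$\nu(D_0)\ge Q_j(D_0\cap\{g\le a\})/a\ge8L.$$
So the number $N_2$ of calibration points in $D_0$ has mean at least $7L$. Therefore
$$\mathbb P(N_2<\ell)\le e^{3L}\,\mathbb Ee^{-N_2}\le e^{3L-7(1-1/e)L}\le e^{-L}.$$
On the event $N_1<\ell\le N_2$, we have $g\le a$ outside $D$, and $Q_j(D)\le9\rho$.

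*Step 2: independent sums.* Bernstein's inequality (Boucheron et al., 2013, Theorem 2.10) applies to independent variables in $[0,a]$ whose second moments sum to at most $V$. It states that their sum is within $\sqrt{2VL}+aL/3$ of its mean with probability at least $1-2e^{-L}$.

Fix a set $F$. The mean of $\sum(\bar g1_F)(X_i)$ differs from $Q_j(F)$ by at most $Q_j(g>a)+a\le2\rho$. The second moments sum to at most $\nu\bar g^2\le Q_j\bar g\le\rho^2/L$. Hence, with probability at least $1-2e^{-L}$,
$$\left|\sum(\bar g1_F)(X_i)-Q_j(F)\right|\le4\rho. \tag{14}$$
Apply this to $F=\{U\le t\}$ and its complement, for those $t\in\{\alpha-12\rho,\alpha+12\rho\}$ that lie in $[0,1]$. All the events so far hold together with probability at least $1-10e^{-L}=1-\gamma$.

*Step 3: the conformal weights.* Work on this event and fix $x\notin D$. All $N$ points satisfy $g=\bar g$. Deletion lowers the sum in (14) by at most $\ell a\le4\rho$, and adding $x$ raises it by at most $\rho$.

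The algorithm uses $k'$, so we apply Lemma 1 with
$$g'=\frac{w}{s+k'w}=\frac{g}{1-(k-k')g}.$$
Since $0\le k-k'\le\ell$, we have $g\le g'\le g/(1-4\rho)$ at these points. For each of our sets $F$, it follows that
$$Q_j(F)-8\rho\le\sum_{i\le N}(g'1_F)(x_i)\le\frac{Q_j(F)+5\rho}{1-4\rho}\le Q_j(F)+10\rho.$$
Also $\max_ig'(x_i)<2\rho$. By (5), $|\tilde w(B_t)-t|<12\rho$ at the chosen values of $t$.

By (12), $x$ is accepted if $U(x)>\alpha+12\rho$ and rejected if $U(x)\le\alpha-12\rho$. Thus
$$Q_j(\hat C_\ell\triangle C^\circ)\le24\rho+Q_j(D)\le33\rho.$$

**Part (b).** Take $\rho=\max\{\sqrt{L\tau},L\|g\|_\infty\}$ and $a=\rho/L$. Then (13) holds, $g\le a$ almost everywhere, and $D=\emptyset$. Steps 2 and 3 apply unchanged.

**Part (c).** Put $\rho=\rho_1$. Since $\rho g\le\min(g,\rho)$, we have $\tau\le\rho$. Define
$$\Sigma=\Big\{\sum g(X_i)^2\Big\}^{1/2},\quad \Lambda=\sum|\hat g-g|(X_i),\quad \Delta=\sup_F\Big|\sum(g1_F)(X_i)-Q_j(F)\Big|,$$
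where $F$ ranges over the sets $\{U\le t\}$ and their complements. Clearly $\mathbb E\Lambda\le\varepsilon$.

Let $y=Q_j(g>\rho)/\rho\in[0,1]$, so that $Q_j[g;g\le\rho]=\rho^2(1-y)$. Then
$$\mathbb E\Sigma\le\nu[g^2;g\le\rho]^{1/2}+\nu[g;g>\rho]=\rho(\sqrt{1-y}+y)\le5\rho/4.$$

We bound $\Delta$ by symmetrization and a maximal inequality, as do Isaev et al. (2026). Consider either of the two nested families of sets. Symmetrization bounds the expected centered supremum by twice the expected maximum of Rademacher partial sums. Given the data, Doob's $L^2$ inequality bounds that expected maximum by $2\Sigma$. The bias is at most $\tau$. Hence $\mathbb E\Delta\le8\,\mathbb E\Sigma+\tau\le11\rho$.

Apply (5) to the weights $c\hat w$, and use (12) with $t=U(x)$ and with $t\uparrow U(x)$. This gives
$$|\hat p(x)-U(x)|\le\Delta+\Sigma+2\Lambda+2\hat g(x).$$
On $\{g\le\rho,\ \hat g>2\rho\}$ we have $g\le|\hat g-g|$, so this set has $Q_j$-measure at most $\varepsilon$. Thus $Q_j(\hat g>2\rho)\le\rho+\varepsilon$.

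A point $x\in\hat C_0\triangle C^\circ$ satisfies $|U(x)-\alpha|\le|\hat p(x)-U(x)|$. Since $U$ is uniform,
$$Q_j(\hat C_0\triangle C^\circ)\le2(\Delta+\Sigma+2\Lambda+4\rho)+\rho+\varepsilon.$$
The expectation is at most $33.5\rho+5\varepsilon$. ∎

### A.4 Proof of Proposition 1

The sets $C$ and $C^\circ$ have equal measure, so $\mathcal E=2Q_j(C\setminus C^\circ)=2Q_j(C^\circ\setminus C)$.

Put $t=t_{j,\alpha}$ and $H=\{\hat\eta_{P,j}\ge t\}$. Both $H$ and $C^\circ$ are upper sets in the score order, so they are nested. If $H\subset C^\circ$, then $\mathcal E\le2Q_j(C\setminus H)$. Otherwise $\mathcal E\le2Q_j(H\setminus C)$.

Where $|\hat\eta_{P,j}-\eta_{P,j}|<d$, these two differences lie in $\{t\le\eta_{P,j}<t+d\}$ and $\{t-d<\eta_{P,j}<t\}$ respectively. By (B′) there is no atom at $t$, and each of these sets has measure at most $b_2d^\lambda$. ∎

### A.5 Proof of Theorem 3

Put $\rho=\rho_L$ and $u_0=\min(Lg/\rho,1)$. By (6),
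$$Q_ju_0=\rho,\qquad \nu u_0^2\le(L/\rho)\,\nu(gu_0)=L.$$
If $v\propto1+u$, then for any probability measure $R$,
$$\mathrm{KL}(R\|R^v)=\log(1+Ru)-R\log(1+u)\le R[u-\log(1+u)].$$
So the divergence between the two data laws is at most $\Gamma\nu[u-\log(1+u)]$. In each case we construct $u$ such that this is at most $L/8$ and
$$|Q_j^v(C)-Q_j(C)|\ge\frac{\beta\rho}{6\sqrt\Gamma}. \tag{15}$$

For (a), choose $F\in\{C,C^c\}$ with $Q_j[u_0;F]\ge\rho/2$. Put $u=u_01_F/(2\sqrt\Gamma)$ and $v=1+u$. The divergence bound follows from $u-\log(1+u)\le u^2/2$ for $u\ge0$. With $z=Q_ju\in[\rho/(4\sqrt\Gamma),1/2]$,
$$Q_j^v(F)-Q_j(F)=\frac{z\{1-Q_j(F)\}}{1+z}\ge\frac23\beta z,$$
which gives (15).

For (b), put $u=u_0\{1_C-Q_j(C\mid w)\}/(3\sqrt\Gamma)$ and $v=\frac32(1+u)$. Here $|u|\le1/3$, so $u-\log(1+u)\le u^2$ and the divergence is at most $L/9$. The function $u$ vanishes on $\{w=0\}$ and has conditional $Q_j$-mean zero given $w$. Hence $Q_ju=0$ and $P_ju=Q_j(u/w)=0$, so $w$ is unchanged. Also
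$$Q_j^v(C)-Q_j(C)=\frac{Q_j[u_0\operatorname{Var}_{Q_j}(1_C\mid w)]}{3\sqrt\Gamma},$$
which gives (15).

In both cases $C$ and $C^v$ are nested, $Q_j^v(C^v)=Q_j(C)$, and $Q_j\ge Q_j^v/2$. So every set $\tilde C$ satisfies
$$Q_j(\tilde C\triangle C)+Q_j^v(\tilde C\triangle C^v)\ge\tfrac12Q_j^v(C\triangle C^v)=\tfrac12|Q_j^v(C)-Q_j(C)|\ge\frac{\beta\rho}{12\sqrt\Gamma}.$$
For every data set, at least one of the two losses therefore reaches the level in (9).

The Bretagnolle–Huber inequality (Tsybakov, 2009, Lemma 2.6) states that $\mathbb P_1(E)+\mathbb P_v(E^c)\ge\frac12e^{-\mathrm{KL}(\mathbb P_1\|\mathbb P_v)}$ for every event $E$. Taking $E$ to be the event that the first loss reaches that level proves (9). ∎

### A.6 Proof of Theorem 4

*Step 1: the variance.* Put $\psi=g(1_A-c)$. Since $s\,dP_j=(1-h)\,d\nu$, the choice of $c$ gives $P_j\psi=0$. Hence $kQ_j\psi=\nu\psi=\alpha-c$, and
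$$s\operatorname{Var}_{P_j}\psi+k\operatorname{Var}_{Q_j}\psi=\nu\psi^2-(\alpha-c)Q_j\psi=Q_j[(1_A-\alpha)\psi]=\sigma^2. \tag{16}$$
The last equality uses $kQ_j[g(1_A-\alpha)]=\omega(\alpha-c)$. Together with the definition of $\sigma$, this gives $\min(\alpha,1-\alpha)^2\tau\le\sigma^2\le\tau$.

By (10) and a diagonal argument, there is $a=o(\sqrt\tau)$ with $Q_j[g;g>a]=o(a^2)$. It follows that
$$\nu(g>a)\to0,\qquad Q_j(g>a)=o(\sigma),\qquad Q_jg^2=o(\tau).$$
Also $\tau\le a+o(a^2)$, so $\tau\to0$ and $\tau=o(\sigma)$. We may therefore restrict to the event that all calibration points have $g\le a$, and to test points with $g(x)\le a$. All remainders below are uniform in such $x$.

Let $Z=\sum\psi(X_i)-(\alpha-c)$ and $\bar\psi=\psi1\{g\le a\}$. We have $|\mathbb EZ|\le\tau$ and $\nu(\psi-\bar\psi)^2=o(\tau)$, so
$$Z=\sum\{\bar\psi(X_i)-\mathbb E\bar\psi(X_i)\}+o_P(\sigma).$$
The summands are bounded by $2a=o(\sigma)$. By (16) and $Q_jg^2=o(\tau)$, their total variance is $\sigma^2(1+o(1))$. The Lindeberg theorem gives $Z/\sigma\Rightarrow\mathcal N(0,1)$.

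*Step 2: expansion of the weights.* Fix $y\in\mathbb R$ and put $t=\alpha+y\sigma$. We claim that
$$\tilde w(B_t)=t+Z+o_P(\sigma). \tag{17}$$
The sum $\sum g(X_i)(1\{U(X_i)\le t\}-1_A(X_i))$ has mean $y\sigma+O(\tau)$ and variance at most $a|y|\sigma+o(\tau)=o(\tau)$. With $J=1-g([N])$, we obtain $g(B_t)+cJ=t+Z+o_P(\sigma)$. By (4), it remains to prove $\{\mu(B_t)-c\}J=o_P(\sigma)$.

The variance of $\sum g(X_i)$ is at most $\nu g^2=\tau$. It is also at most
$$k^{-2}\{sP_jh^2+kQ_j(1-h)^2\}=k^{-2}\,\nu[h(1-h)]=\omega/k.$$
Thus $J=O_P(\sqrt{\min(\tau,\omega/k)})+o(\sigma)$. By passing to subsequences, it suffices to consider two cases.

If $\omega\to0$, then $1/k\sim\tau$, so $J=o_P(\sigma)$ and we are done.

Suppose instead that $\omega$ is bounded away from zero. Applying (4) to $\{i:\tilde w_i>g_i\}$ and its complement gives $\sum_i|\tilde w_i-g_i|\le|J|+2a=o_P(1)$. By (11) and Chebyshev's inequality,
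$$\kappa(B_t)/k=2c\omega+o_P(1),\qquad \kappa([N])/k=2\omega+o_P(1).$$
Hence $\mu(B_t)=c+o_P(1)$, while $J=O_P(\sigma)$. This proves (17).

Now apply (12) and (17) on a finite grid of values $y$. Since $Z/\sigma$ is tight and the grid can be arbitrarily long and fine,
$$Q_j\big(\hat C_0\triangle\{U>\alpha-Z\}\big)=o_P(\sigma). \tag{18}$$

*Step 3: the tilts.* Let $v_\theta=\frac32(1+\theta\bar\psi/\sigma)$, which tends to $3/2$ uniformly. The likelihood ratio of the calibration data is $\prod_i(1+\xi_i)$, where
$$\xi_i=\frac{\theta\{\bar\psi(X_i)-\mathbb E\bar\psi(X_i)\}}{\sigma+\theta\,\mathbb E\bar\psi(X_i)}.$$
These variables are independent, centered and uniformly $o(1)$, and their variances sum to $\theta^2+o(1)$. Therefore
$$\log\frac{d\mathbb P_\theta}{d\mathbb P_0}=\frac{\theta Z}{\sigma}-\frac{\theta^2}{2}+o_P(1). \tag{19}$$
By contiguity, (18) holds under $\mathbb P_\theta$. By Le Cam's third lemma, $Z/\sigma\Rightarrow\mathcal N(\theta,1)$ under $\mathbb P_\theta$.

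By (16) and $Q_j|\psi-\bar\psi|=o(\tau)$, we have $Q_j^\theta(A)=\alpha+\theta\sigma+o(\sigma)$. Since $dQ_j^\theta/dQ_j\to1$ uniformly, it follows that, up to null sets,
$$C_\theta^\circ=\{U>\alpha-\theta\sigma+o(\sigma)\}.$$
Tilting only rescales $w$, so the algorithm is unchanged. Its loss is therefore $|Z-\theta\sigma|+o_P(\sigma)$, which proves (a).

For any rule, put $\hat\theta=\{Q_j(\tilde C)-(1-\alpha)\}/\sigma$. Then
$$Q_j^\theta(\tilde C\triangle C_\theta^\circ)/\sigma\ge(1-o(1))\,|\hat\theta-\theta|-o(1).$$
Under (19), the local asymptotic minimax theorem (van der Vaart and Wellner, 1996, Theorem 3.11.5) gives, for every estimator sequence and every $z'>0$,
$$\sup_\theta\limsup\ \mathbb P_\theta(|\hat\theta-\theta|>z')\ge\mathbb P\{|\mathcal N(0,1)|>z'\}.$$
Taking $z'>z$ and letting $z'\downarrow z$ proves (b). ∎

## B MULTI-SOURCE

Wang and Qiao (2025, Appendix C) suggest treating several sources as one mixture and leave its analysis open. Let the $s$ source calibration points be independent with arbitrary individual laws, and let $P_j$ be the average of these laws.

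The proof of Theorem 2 uses only independence and the identity $\mathbb E\sum f(X_i)=\nu f-Q_jf$, both of which still hold. So Theorem 2 applies to the mixture method with the same constants, for any number of sources. Theorem 1 does not carry over directly, but Theorem 2(c) gives $\hat C_0$ coverage at least $1-\alpha-40\rho_1$.
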